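\documentclass[12pt]{article}
\usepackage{a4,amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\SJ}{\widehat S_J}
\newcommand{\SB}{\widehat S_B}

\begin{document}

\title{\textbf{Limits of the Equivalence between the Jeffreys
Power-Expected-Posterior Bayes Factor and BIC in Gaussian Linear Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Summary:}
The Jeffreys power-expected-posterior (J-PEP) Bayes factor has the same
first-order asymptotics as BIC, and in simulations it prefers smaller models.
We study how far these two properties extend in Gaussian linear models with
$n$ observations, $p$ covariates, a full-rank design and equal prior model
probabilities. Suppose first that $p\le n^{1/4}$ and that the signal-to-noise
ratio is at most $\sqrt n$. Then every design admits coefficients under which
the two procedures select different models with probability at least
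$0.138/\sqrt{\log n}$, for large $n$. Over designs whose correlation matrix
has eigenvalues bounded away from zero, the worst-case probability has exact
order $\min\{1,p/\sqrt{\log n}\}$, so it vanishes if and only if
$p=o(\sqrt{\log n})$. A nearly collinear design keeps it away from zero with
only $(\log n)^{1/3}$ covariates. Next, with no restriction on the signal, the
J-PEP Bayes factor of a model against a submodel is smaller than its BIC
approximation for all data whenever $p\le 2n/3$. This fails for every design
when $\lfloor 2n/3\rfloor+2\le p\le n-2$.

\section{Introduction}

P\'erez and Berger (2002) built priors for model comparison by averaging
posterior distributions over imaginary data. Fouskakis, Ntzoufras and Draper
(2015) tempered the likelihood of these data, so that the imaginary sample can
be as large as the real one. With the independence Jeffreys baseline, the
constant reference model, and both the imaginary sample size and the power
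parameter equal to $n$, this gives the J-PEP prior. Fouskakis and Ntzoufras
(2016) reduced its Bayes factor to a single integral and showed that it agrees
to first order with the BIC of Schwarz (1978), from which they deduced
consistency. Their simulations also indicated that J-PEP is the more
parsimonious of the two.

We ask whether this equivalence can be strengthened to say that the two
procedures select the same model, and whether J-PEP is always the more
parsimonious. Throughout,
\[
 y\sim N_n(\beta_0 1_n+X\beta,\ \sigma^2 I_n),\qquad 1\le p\le n-2,
\]
where the columns $x_1,\dots,x_p$ of $X$ are centered, of unit length and
linearly independent. We denote by $\kappa$ the reciprocal of the smallest
eigenvalue of the correlation matrix $X^TX$. A model is a subset $S$ of
$F=\{1,\dots,p\}$, together with the intercept. Let $RSS_S$ be its residual
sum of squares and $R_S=RSS_S/RSS_\emptyset$. We exclude the null event
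$RSS_F=0$. After the substitution $t=\sin^2\phi$, the formula of Fouskakis and
Ntzoufras (2016, Section 3) for the Bayes factor against the constant model is
\begin{equation}\label{bf}
 BF_S=\frac1{B(\frac m2,\frac m2)}\int_0^1
 \frac{t^{a-1}(1-t)^{m/2-1}(n+t)^{m/2}}{(nR_S+t)^{a}}\,dt,
\end{equation}
with $a=(n-1)/2$ and $m=n-1-|S|$. We set
\[
 J_S=-2\log BF_S,\qquad BIC_S=n\log R_S+|S|\log n,
\]
and denote their minimizers by $\SJ$ and $\SB$. Thus $\SJ$ is the posterior
mode under equal prior model probabilities. The worst-case
\textit{probability of disagreement} for the design $X$ is
\[
 D_n(X)=\sup\Big\{P(\SJ\ne\SB):\ \frac{\|X\beta\|^2}{n\sigma^2}\le\sqrt n\Big\}.
\]

Theorem~\ref{t1} determines, to within one covariate, the values of $p$ for
which J-PEP is more parsimonious than BIC in every nested comparison. For
$p\le n^{1/4}$, Theorem~\ref{t2} gives a lower bound on $D_n(X)$ for every
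design, and the exact worst-case order when $\kappa$ is bounded.
Theorem~\ref{t3} shows that collinearity can increase this order.

Related work has mostly concerned consistency. Casella, Gir\'on, Mart\'inez
and Moreno (2009) connected intrinsic Bayes factors with BIC. Fouskakis and
Ntzoufras (2017) proved information consistency of J-PEP, and Fouskakis,
Innocent and Pericchi (2020) treated nested models of growing dimension.
Closest to us, Fouskakis and Ntzoufras (2022) wrote the prior as a beta
mixture of $g$-priors and noted that its variance is asymptotically that of a
$g$-prior with $g=2n$. This factor of two, relative to the unit-information
prior of Kass and Wasserman (1995), is what drives our lower bounds. Rougier
and Priebe (2019) remarked that BIC may need a very large sample to reproduce
the choice made by an exact marginal likelihood, and Leeb and P\"otscher
(2005) stressed that selection consistency is not uniform in the parameters.
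We know of no earlier rate for the probability of disagreement over general
designs, or finite-sample ordering of J-PEP and BIC.

\section{The J-PEP Bayes factor relative to BIC}

For $0\le k\le n-2$, $m=n-1-k$ and $0<R\le1$, let
\[
 W_k(R)=\frac{R^{1/2}}{B(\frac m2,\frac m2)}\int_0^1 t^{a-1}(1-t)^{m/2-1}\psi(t)\,dt,
 \qquad \psi(t)=\frac{(1+t/n)^{m/2}}{\{1+t/(nR)\}^{a}} .
\]
Extracting the powers of $n$ and $R_S$ from (\ref{bf}), we obtain
\begin{equation}\label{JW}
 J_S=BIC_S-2\log W_{|S|}(R_S).
\end{equation}
Let $\nu$ be the distribution on $(0,1)$ with density proportional to the
integrand of $W_k(R)$. Then
\begin{equation}\label{der}
 0<\frac{\partial\log W_k(R)}{\partial\log R}
 =\frac12+aE_\nu\Big[\frac t{nR+t}\Big]<\min\Big\{\frac1R,\frac n2\Big\}.
\end{equation}
Hence $W_k$ is increasing, and for fixed $|S|$ the criterion $J_S$ is strictly
increasing in $R_S$. In particular $\SJ$, like $\SB$, has the least residual
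sum of squares among the models of its size.

For $k\le n-3$ put $\rho_k(R)=W_{k+1}(R)/W_k(R)$, and let
$\gamma(x)=\Gamma(x+\frac12)/\Gamma(x)$. Since
$B(x,x)=2^{1-2x}\sqrt\pi/\gamma(x)$,
\[
 \rho_k(R)=\frac{\gamma(\frac{m-1}2)}{2\gamma(\frac m2)}\,
 E_\nu\big[(1-t)^{-1/2}(1+t/n)^{-1/2}\big].
\]
Because $m/2\le a$ and $R\le 1$, we have $-1/(2R)\le t\,(\log\psi)'(t)\le0$.
So $\psi$ is non-increasing and $t^{1/(2R)}\psi(t)$ is non-decreasing. By
monotonicity of the likelihood ratios, $\nu$ is stochastically smaller than
Beta$(a,m/2)$ and, when $R>1/(n-1)$, stochastically larger than
Beta$(a-1/(2R),m/2)$. Under Beta$(a',m/2)$, the mean of the increasing
function $(1-t)^{-1/2}$ is $\gamma(a'+\frac{m-1}2)/\gamma(\frac{m-1}2)$.
Therefore
\[
 \sqrt{\frac n{n+1}}\ \frac{\gamma\big(\frac{n+m-2-1/R}2\big)}{2\gamma(\frac m2)}
 \le\rho_k(R)\le\frac{\gamma\big(\frac{n+m-2}2\big)}{2\gamma(\frac m2)} .
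\]
Watson (1959) proved that
$1/4<\{\Gamma(x+1)/\Gamma(x+\frac12)\}^2-x\le1/\pi$ for $x\ge0$. Thus
$x-1/4<\gamma(x)^2<x-1/6$ for $x\ge1/2$, and we arrive at the following
bounds.

\begin{lemma}\label{l1}
For $0\le k\le n-3$, $m=n-1-k$ and $0<R\le1$,
\[
 \frac n{n+1}\cdot\frac{n+m-5/2-1/R}{4m-4/3}\;<\;\rho_k(R)^2\;<\;\frac{n+m-7/3}{4m-2},
\]
where the lower bound is asserted for $R>1/(n-1)$.
\end{lemma}

We shall also compare each model with the full one. In (\ref{JW}), first move
the argument of $W_{|S|}$ from $R_S$ to $R_F$ using (\ref{der}), and then move
its index from $|S|$ to $p$. This gives
\begin{equation}\label{full}
 J_S-J_F=n_S\log\frac{RSS_S}{RSS_F}-\sum_{k=|S|}^{p-1}\log\frac n{\rho_k(R_F)^2},
 \qquad n-\frac2{R_F}\le n_S\le n .
\end{equation}
The same formula with $n_S=n$ and $\rho_k=1$ gives $BIC_S-BIC_F$.

\section{The parsimony of J-PEP}

Suppose that $p\le2n/3$. For $k<p$ we have $m\ge n/3$, so $\rho_k<1$ by
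Lemma~\ref{l1}. Together with (\ref{der}), this shows that
\begin{equation}\label{mono}
 W_{|S'|}(R_{S'})<W_{|S|}(R_S)\quad\text{whenever }|S'|>|S|\text{ and }R_{S'}\le R_S .
\end{equation}
This applies to every pair $S\subsetneq S'$. If $|\SJ|>|\SB|$, it also applies
to $S'=\SJ$ and $S=\SB$, since $\SJ$ is a best subset of its size. Then
(\ref{JW}) gives $J_{\SJ}>J_{\SB}$, which is impossible.

If the design is orthogonal, more can be said. In that case
$R_{S\cup S'}+R_{S\cap S'}=R_S+R_{S'}$, and hence
$R_{S\cup S'}R_{S\cap S'}\le R_SR_{S'}$. The BIC weights
$w_S\propto\exp(-BIC_S/2)$ therefore satisfy
$w_{S\cup S'}w_{S\cap S'}\ge w_Sw_{S'}$. Under such weights an increasing and
a decreasing function of $S$ have non-positive covariance (Fortuin, Kasteleyn
and Ginibre 1971). The J-PEP posterior is proportional to $w_SW_{|S|}(R_S)$,
and the second factor is decreasing by (\ref{mono}). So no increasing function
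of $S$ has a larger mean under J-PEP than under the BIC weights.

Now let $p\ge\lfloor2n/3\rfloor+2$ and $k=p-1$, so that $n-3m\ge4$. Then
\[
 n\Big(n+m-\frac72\Big)-(n+1)\Big(4m-\frac43\Big)
 =n\Big(n-3m-\frac{13}6\Big)-4m+\frac43>0,
\]
and Lemma~\ref{l1} gives $\rho_{p-1}(1)>1$. A non-constant response orthogonal
to all covariates has $R_S=1$ for every $S$. In a neighborhood of it, the
inequality in (\ref{mono}) is reversed for $S'=F$ and $|S|=p-1$.

The reversal also affects the selected model. Let $p/n\to\alpha\in(2/3,1)$,
let the design be orthogonal, and take $\sigma=1$. Fix $b\in(\alpha,1)$ and
put $s=(n-p)/n$ and $q=\lfloor\log n\rfloor$. Choose $\beta_j^2=s\log n$ for
$j\le q$ and $\beta_j^2=n^b$ for $j>q$. The variables $Z_j=x_j^Ty$ are
independent $N(\beta_j,1)$, and $RSS_S=RSS_F+\sum_{j\notin S}Z_j^2$. With
probability tending to one,
\[
 |RSS_F-sn|\le n^{2/3},\qquad Z_j^2\le\log n\ \ (j\le q),\qquad
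 n^b/2\le Z_j^2\le2n^b\ \ (j>q).
\]
On this event $1/R_F=O(n^b)$. By Lemma~\ref{l1}, uniformly in $k<p$,
\[
 \rho_k(R_F)^2=\{1+O(n^{b-1})\}\,\frac{n+m}{4m}\ge\frac13 .
\]
If $S$ omits $i\ge1$ covariates with $j>q$, then by (\ref{full}) both
$J_S-J_F$ and $BIC_S-BIC_F$ are at least
\[
 (n-2/R_F)\log(1+in^{b-1}/2)-(i+q)\log(3n).
\]
This expression is concave in $i$. For large $n$ it is positive at $i=1$ and,
since $b>\alpha$, at $i=p$. Hence no such $S$ is selected. For the remaining
models, (\ref{full}) gives, uniformly in $S$,
\begin{align*}
 BIC_S-BIC_F&=\sum_{j\notin S}(Z_j^2/s-\log n)+o(1),\\
 J_S-J_F&=\sum_{j\notin S}(Z_j^2/s-\log n+\omega)+o(1),
\end{align*}
where $\omega=\log\{(1+s)/(4s)\}$ has a positive limit. A covariate with
$Z_j^2/s-\log n\in(-2\omega/3,-\omega/3)$ is therefore kept by J-PEP and
dropped by BIC. Each $j\le q$ has this property, independently, with
probability of order $1/\sqrt{\log n}$. So at least one has it with
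probability tending to one. Finally, the two selected models are nested,
because each consists of the covariates with the largest $|Z_j|$. We have
proved the following.

\begin{theorem}\label{t1}
\begin{enumerate}
\item[(i)] If $p\le2n/3$, then for every design and all data
\begin{equation}\label{order}
 BF_{S'}/BF_S<\exp\{-(BIC_{S'}-BIC_S)/2\}\quad\text{for all }S\subsetneq S',
\end{equation}
and $|\SJ|\le|\SB|$. If the design is also orthogonal, no covariate has a
larger inclusion probability under J-PEP than under the BIC weights.
\item[(ii)] If $\lfloor2n/3\rfloor+2\le p\le n-2$, then for every design
(\ref{order}) fails on a non-empty open set of data.
\item[(iii)] If $p/n\to\alpha\in(2/3,1)$ and the designs are orthogonal, there
are coefficients, depending on $n$, for which $P(\SB\subsetneq\SJ)\to1$.
\end{enumerate}
\end{theorem}

\section{The knots of the best-subset path}

From now on $p\le n^{1/4}$ and, without loss of generality, $\sigma=1$. All
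asymptotic statements are uniform in $p$, in the design and in the
coefficients allowed in $D_n(X)$. We identify the column space of $X$
isometrically with $\mathbb R^p$. The projection $Z$ of $y$ on this space is
$N_p(\theta,I_p)$, where $\theta=X\beta$ and $\|\theta\|^2\le n^{3/2}$. Let
$r_S$ be the residual of $Z$ after projection on the span of
$\{x_j:j\in S\}$, and let $Q_S=\|r_S\|^2$, so that $RSS_S=RSS_F+Q_S$. For
$\lambda>0$ set
\[
 C_\lambda(S)=Q_S+\lambda|S| .
\]
The least size $\widehat k(\lambda)$ of a minimizer of $C_\lambda$ is a
non-increasing step function. It jumps exactly where $C_\lambda$ has
minimizers of different sizes, and we call these values of $\lambda$
\textit{knots}. We first show that disagreement essentially amounts to a knot
between $\log n$ and $\log 2n$.

For large $n$, with probability at least $1-1/n$ we have
$|RSS_F-n|\le\sqrt n\log n$ and $\|Z\|^2\le4n^{3/2}$. On this event
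$1/R_F=O(\sqrt n)$, and Lemma~\ref{l1} gives
$\rho_k(R_F)^2=\frac12+O(n^{-1/2})$ for $k<p$. By (\ref{full}),
\begin{align*}
 BIC_S-BIC_F&=n\log(1+Q_S/RSS_F)-(p-|S|)\log n,\\
 J_S-J_F&=\{n+O(\sqrt n)\}\log(1+Q_S/RSS_F)-(p-|S|)\log2n+O(pn^{-1/2}).
\end{align*}
A minimizer of any of $BIC$, $J$, $C_{\log n}$ and $C_{\log2n}$ does at least
as well as $F$, so it has $Q_S\le2p\log n$. For all such $S$, the first term
on each right-hand side is $Q_S+O(pn^{-1/2}\log^2n)$. Hence $\SB$ minimizes
$C_{\log n}$, and $\SJ$ minimizes $C_{\log2n}$, up to an error smaller than
$\eta=n^{-1/5}$.

Any $S$ with $C_\lambda(S)<\min C_\lambda+\eta$ satisfies
$\widehat k(\lambda+\eta)\le|S|\le\widehat k(\lambda-\eta)$. Indeed, a
minimizer $S'$ of $C_{\lambda+\eta}$ with $|S'|>|S|$ would give
$C_\lambda(S)-C_\lambda(S')\ge\eta(|S'|-|S|)\ge\eta$, and the other inequality
is symmetric. Moreover, distinct models almost surely have distinct $Q_S$, so
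the best subsets $\SJ$ and $\SB$ coincide whenever their sizes do. This gives
the reduction.

\begin{lemma}\label{l2}
Let $I^-=(\log n+\eta,\log2n-\eta)$ and $I^+=(\log n-2\eta,\log2n+2\eta)$. For
large $n$,
\[
 P(\text{some knot lies in }I^-)-\frac1n\le P(\SJ\ne\SB)
 \le P(\text{some knot lies in }I^+)+\frac1n .
\]
\end{lemma}

Next we bound the expected number $N$ of knots in an interval
$(\lambda_1,\lambda_2)$. A knot forces a large jump in the residual, while the
identity of Stein (1981) limits the total size of such jumps. Tibshirani
(2015) and Mikkelsen and Hansen (2018) related these jumps to degrees of
freedom. The latter also connected them with the derivative of the expected
model size in the penalty, by an identity which for best subsets is exact
under orthogonality. We need an inequality for all designs. To obtain it we
smooth with exponential weights, whose divergence is computed as in Leung and
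Barron (2006).

Let $\kappa_*=\min\{\kappa,4p\}$. If $S$ and $S'$ both minimize $C_\lambda$
and $\Delta=|S'|-|S|\ge1$, then
\begin{equation}\label{jump}
 \|r_S-r_{S'}\|^2\ge\lambda\Delta/\kappa_* .
\end{equation}
To see this, note first that $Q_S-Q_{S'}=\lambda\Delta$ and
$Q_S\le C_\lambda(F)=\lambda p$. Hence
$\|r_S-r_{S'}\|\ge\sqrt{Q_S}-\sqrt{Q_{S'}}\ge\lambda\Delta/(2\sqrt{\lambda p})$,
which gives the bound with $4p$. Second, deleting a covariate from $S'$
increases $Q_{S'}$ by at most the square of its least-squares coefficient. By
optimality, all these squares are at least $\lambda$. At least $\Delta$
covariates of $S'$ are absent from $S$, so the two coefficient vectors are at
squared distance at least $\lambda\Delta$. This gives the bound with $\kappa$.

For $\tau>0$ define the probability weights
$\pi_S\propto\exp\{-C_\lambda(S)/\tau\}$, and put
\[
 \bar r=\sum_S\pi_Sr_S,\qquad
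 U_\tau(Z,\lambda)=\frac1{2\tau}\sum_{S,S'}\pi_S\pi_{S'}\|r_S-r_{S'}\|^2 .
\]
Differentiating in $Z$, we have $\nabla Q_S=2r_S$ and
$\nabla\pi_S=-2\pi_S(r_S-\bar r)/\tau$. Thus
\[
 \operatorname{div}\bar r=\sum_S\pi_S(p-|S|)-2U_\tau .
\]
The entropy of $\pi$ is at most $p\log2$, so
\[
 \|\bar r\|^2\le\sum_S\pi_SC_\lambda(S)\le\min C_\lambda+\tau p\log2\le p(\lambda+\tau).
\]
The function $\bar r$ is smooth and bounded, with polynomially bounded
derivatives. Stein's identity
$E[\operatorname{div}\bar r]=E[(Z-\theta)^T\bar r]$ therefore applies, and
yields
\begin{equation}\label{stein}
 2E[U_\tau(Z,\lambda)]\le p\,(1+\sqrt{\lambda+\tau}).
\end{equation}

Now fix $Z$ and a knot $\lambda_0\in(\lambda_1,\lambda_2)$. Let $\mathcal A$
be the set of minimizers of $C_{\lambda_0}$, and let $\Delta_0\ge1$ be the
difference between their largest and smallest sizes. Substitute
$\lambda=\lambda_0+\tau u$. As $\tau\to0$, the weights converge to the
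distribution $\pi^u_S\propto e^{-u|S|}$ on $\mathcal A$. By Fatou's lemma and
(\ref{jump}), the lower limit of the integral of $U_\tau$ over any
neighborhood of $\lambda_0$ is at least
\[
 \frac{\lambda_1}{2\kappa_*}\int_{-\infty}^{\infty}
 \sum_{S,S'\in\mathcal A}\pi^u_S\pi^u_{S'}\big||S|-|S'|\big|\,du
 \ \ge\ \frac{\lambda_1}{\kappa_*\Delta_0}\int_{-\infty}^{\infty}
 \operatorname{Var}_{\pi^u}(|S|)\,du=\frac{\lambda_1}{\kappa_*}.
\]
The last equality holds because the variance is
$-\frac d{du}E_{\pi^u}|S|$. Summing over disjoint neighborhoods of the knots,
we get
$\liminf_{\tau\to0}\int_{\lambda_1}^{\lambda_2}U_\tau\,d\lambda\ge N\lambda_1/\kappa_*$.
A second use of Fatou's lemma, with (\ref{stein}), proves the following.

\begin{lemma}\label{l3}
For every design, every $\theta$ and $0<\lambda_1<\lambda_2$, the expected
number of knots in $(\lambda_1,\lambda_2)$ is at most
\[
 p\min\{\kappa,4p\}\,(\lambda_2-\lambda_1)\,\frac{1+\sqrt{\lambda_2}}{2\lambda_1}.
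\]
\end{lemma}

\section{The probability of disagreement}

Applied to $I^+$, Lemmas~\ref{l2} and~\ref{l3} give
$D_n(X)\le\{\frac12\log2+o(1)\}\,p\kappa_*/\sqrt{\log n}$.

For a lower bound that holds for every design, consider
\[
 T=\max_{S\ne\emptyset}\frac{\|Z-r_S\|}{\sqrt{|S|}} .
\]
This is a 1-Lipschitz function of $Z$. The constant model minimizes
$C_\lambda$ exactly when $\lambda\ge T^2$, so $T^2$ is a knot. Write
$I^-=(u^2,v^2)$ with $0<u<v$. At $\theta=0$, since
$E[\exp(\chi_k^2/3)]=3^{k/2}$,
\[
 P(T>u)\le\sum_{k\ge1}p^kP(\chi^2_k>k\log n)
 \le\sum_{k\ge1}(\sqrt3\,p\,n^{-1/3})^k\to0 .
\]
At $\theta=(u+1)x_1$ we have $P(T>u)>1/2$, because $T\ge|x_1^TZ|$. By
continuity, some intermediate multiple $\theta$ of $x_1$ has $P(T\le u)=1/2$.

The Gaussian isoperimetric inequality (Borell 1975) states that the open
$\epsilon$-neighborhood of a Borel set of $N_p(\theta,I_p)$-probability $1/2$
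has probability at least $\Phi(\epsilon)$, where $\Phi$ is the standard normal
distribution function. Therefore
\[
 P(T^2\in I^-)\ge\Phi(v-u)-\frac12=\frac{c_0+o(1)}{\sqrt{\log n}},
 \qquad c_0=\frac{\log2}{2\sqrt{2\pi}}=0.1382\ldots
\]

For an orthogonal design the knots are the independent variables $Z_j^2$, with
$Z_j\sim N(\beta_j,1)$. Let $I$ be $I^-$ or $I^+$. The event $Z_j^2\in I$
confines $|Z_j|$ to an interval near $\sqrt{\log n}$ of length
$\{\log2+o(1)\}/(2\sqrt{\log n})$. On this interval the density of $|Z_j|$ is
at most $(2\pi)^{-1/2}+o(1)$, with asymptotic equality when
$\beta_j=\sqrt{\log n}$. The largest probability of a knot in $I$ is thus
$1-[1-\{c_0+o(1)\}/\sqrt{\log n}\,]^p$. With Lemma~\ref{l2}, these estimates
give our main result.

\begin{theorem}\label{t2}
As $n\to\infty$, uniformly in $1\le p\le n^{1/4}$ and in the design,
\[
 \frac{c_0-o(1)}{\sqrt{\log n}}\le D_n(X)\le
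 \Big\{\frac{\log2}2+o(1)\Big\}\frac{p\min\{\kappa,4p\}}{\sqrt{\log n}} .
\]
The lower bound already holds for a true model with one covariate. For
orthogonal designs,
\begin{equation}\label{orth}
 D_n(X)=\{1+o(1)\}\Big\{1-\exp\Big(-\frac{c_0\,p}{\sqrt{\log n}}\Big)\Big\}.
\end{equation}
Hence, for each fixed $\kappa_0\ge1$, the supremum of $D_n(X)$ over designs
with $\kappa\le\kappa_0$ has exact order $\min\{1,p/\sqrt{\log n}\}$. It tends
to zero if and only if $p=o(\sqrt{\log n})$.
\end{theorem}

The case $p=1$ of (\ref{orth}) shows that the constant $c_0$ in the general
lower bound cannot be increased.

\section{A nearly collinear design}

We now show that the condition on $\kappa$ cannot be dropped. We construct $K$
competing models of consecutive sizes with almost parallel residuals. Put
$\lambda=\log n$, let $K\ge2$ be a power of two with
$K^{3/2}\le\sqrt\lambda/200$, and let $L=16K$. The design has $L+K=17K$
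covariates.

\paragraph{The competing models.}
The positions of the entries $+1$ in $K$ non-constant rows of the Sylvester
Hadamard matrix of order $L$ form sets of size $8K$, any two of which have a
union of size $12K$. Enlarge the $k$th set to a set
$A_k\subset\{1,\dots,L\}$ of size $8K+k$. The competing models are
$S_k=A_k\cup\{L+k\}$, for $k=1,\dots,K$.

Choose $v_k\in\mathbb R^L$ with support $A_k$, such that every combination of
$i$ of the $v_k$ with non-zero coefficients vanishes at no more than $i-1$
points of the union of their supports. Almost every choice of the entries has
this property. Indeed, for given coefficients, vanishing at $i$ prescribed
points imposes $i$ independent linear conditions on the entries, while the
coefficients, up to scale, have only $i-1$ degrees of freedom.

Index the coordinate vectors of $\mathbb R^L$ by $1,\dots,L$, and $v_k$ by
$L+k$. A linear relation that involves $i\ge2$ of the $v_k$ must involve at
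least $12K-i+1$ coordinate vectors. Consequently, a set of at most $12K$ of
these $L+K$ vectors is either linearly independent, or contains exactly one
$S_k$ and satisfies only the relation supported on $S_k$.

\paragraph{The covariates.}
Define positive numbers $\mu_1>\dots>\mu_K$ by
\[
 \mu_1^2=(4K-2)\lambda,\qquad (\mu_k+k/K)^2-(\mu_{k+1}+k/K)^2=\lambda .
\]
Then $\mu_{k+1}^2\ge\mu_k^2-\lambda$, so
$\sqrt{K\lambda}\le\mu_k\le2\sqrt{K\lambda}$. The differences
$d_k=\mu_k-\mu_{k+1}=\lambda/(\mu_k+\mu_{k+1}+2k/K)$ satisfy
\begin{equation}\label{dk}
 40K\le\tfrac15\sqrt{\lambda/K}\le d_k\le\tfrac12\sqrt{\lambda/K}.
\end{equation}

Take an orthonormal basis $e,f,g_1,\dots,g_L,h_3,\dots,h_K$ of
$\mathbb R^{17K}$, and put $h_1=h_2=0$. Let $G$ be the span of the $g_i$, and
let $\theta=\sqrt n\,f$. In the plane of $e$ and $f$, set
$e_k=(\mu_k/\sqrt n)f+(1-\mu_k^2/n)^{1/2}e$, and let $u_k$ be a unit vector of
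that plane orthogonal to $e_k$. For small $\epsilon,\epsilon'>0$, the
covariates are, up to normalization,
\[
 x_j=\sum_{i=1}^L(j\epsilon)^{i-1}g_i\quad(j\le L),\qquad
 x_{L+k}=\sum_{j=1}^Lv_{kj}x_j+\epsilon'u_k+\epsilon'^2h_k\quad(k\le K).
\]
They form a basis of $\mathbb R^{17K}$.

Let $\epsilon'\to0$ with $\epsilon$ fixed, and consider a model $S$ with
$|S|\le12K$. If $S$ contains no $S_k$, its span tends to a subspace of $G$. If
$S\supseteq S_k$, we may replace $x_{L+k}$ by $u_k+\epsilon'h_k$ without
changing the span. The span then tends to that of $u_k$ and a subspace of $G$.
For $S=S_k$ this subspace is spanned by $\{x_j:j\in A_k\}$. Taking divided
differences, we see that it tends to the span of $g_1,\dots,g_{8K+k}$ as
$\epsilon\to0$.

Put $\xi=e^TZ$. On the ball $\|Z-\theta\|^2\le\lambda/4$ we have
$(e_k^TZ)^2=(\mu_k+\xi)^2+o(1)$, uniformly. For large $n$ we can therefore fix
$\epsilon$, and then $\epsilon'$, so that the following relations hold on this
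ball, each with an error of at most $0.01$:
\begin{align}
 Q_{S_k}&=(\mu_k+\xi)^2+\sum_{i>8K+k}(g_i^TZ)^2+\sum_i(h_i^TZ)^2,\label{q1}\\
 Q_S&\ge(\mu_k+\xi)^2\quad\text{if }|S|\le12K\text{ and }S\supseteq S_k,\label{q2}\\
 Q_S&\ge(f^TZ)^2\quad\text{if }|S|\le12K\text{ and $S$ contains no }S_k.\label{q3}
\end{align}

\paragraph{The knots.}
Let $\zeta_k=g_{8K+k+1}^TZ$. The variables $\xi,\zeta_1,\dots,\zeta_{K-1}$ are
independent standard normal. By (\ref{q1}), $Q_{S_k}-Q_{S_{k+1}}$ is within
$0.02$ of $\lambda+Y_k$ on the ball, where
\[
 Y_k=2d_k(\xi-k/K)+\zeta_k^2 .
\]
For $1\le j<K$, let $\mathcal E_j$ be the event that
\begin{enumerate}
\item[(a)] $0.2<Y_j<0.5$;
\item[(b)] $\zeta_k^2\le10(k-j+1)$ for $j\le k<K$;
\item[(c)] $\|Z-\theta-\xi e\|^2\le\lambda/5$.
\end{enumerate}
On $\mathcal E_j$, (\ref{dk}) gives $|\xi-j/K|\le1/(8K)$. Hence these events
are disjoint, $0<\xi<1$, and $Z$ lies in the ball. Also $Y_k\ge70$ for $k<j$,
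while for $k>j$
\[
 Y_k\le-80(k-j-1/8)+10(k-j+1)\le-50 .
\]
Among the competing models, $C_{\lambda'}$ is therefore uniquely minimized by
$S_{j+1}$ at $\lambda'=\lambda+0.1$, and by $S_j$ at $\lambda'=\lambda+0.6$.

No other model is a minimizer at these two penalties. By (\ref{q1}) and
(\ref{q2}), a proper superset of $S_k$ of size at most $12K$ pays at least
$\lambda$ more in penalty and gains at most $\lambda/4+0.02$ in fit. The
models in (\ref{q3}) have $Q_S\ge n/2>C_{\lambda'}(F)$. Models of size greater
than $12K$ are excluded because $2\mu_1\le\lambda/4$, so that
\[
 C_{\lambda'}(S_1)\le(\mu_1+1)^2+\lambda/4+0.01+(8K+2)\lambda'<(12K+1)\lambda' .
\]
Thus, on each $\mathcal E_j$, there is a knot in $I^-$.

Conditions (b) and (c) do not involve $\xi$. By Markov's inequality, they fail
with total probability at most $\sum_{i\ge1}3/(10i)^2+85K/\lambda<1/2$. When
they hold, (a) says that $\xi$ lies in a subinterval of $(0,1)$ of length
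$0.15/d_j\ge0.3\sqrt{K/\lambda}$. The standard normal density exceeds $0.24$
there, so
\[
 P(\text{some knot lies in }I^-)\ge0.036\,(K-1)\sqrt{K/\lambda}.
\]

Given $p\ge34$, take the largest admissible $K$ with $17K\le p$. Add $p-17K$
covariates, orthogonal to the rest and with zero coefficients. Then
$C_{\lambda'}$ separates over the two blocks, and all the knots found above
remain knots. Lemma~\ref{l2} now gives the following result, the case $p<34$
being covered by Theorem~\ref{t2}.

\begin{theorem}\label{t3}
There is an absolute constant $c_1>0$ such that, for all large $n$ and all
$1\le p\le n^{1/4}$, some full-rank design satisfies
\[
 D_n(X)\ge c_1\min\Big\{1,\frac{p^{3/2}}{\sqrt{\log n}}\Big\}.
\]
\end{theorem}

\section{Discussion}

For fixed $p$ and signal-to-noise ratio at most $\sqrt n$, J-PEP and BIC
select the same model with probability tending to one, uniformly over designs
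and coefficients. The worst-case rate is $1/\sqrt{\log n}$ for every design,
so no condition on the design can improve it. This rate is very slow. With ten
orthogonal covariates, the leading term of (\ref{orth}) is $0.37$ at $n=10^4$
and $0.31$ at $n=10^6$, and it still exceeds $0.1$ at $n=10^{74}$. There is no
conflict with consistency, since the unfavorable coefficients change with $n$.
All our lower bounds on $D_n(X)$ use a signal-to-noise ratio of at most one.

The slow rate comes from the gap between the penalties $\log n$ and $\log2n$.
If BIC is given the penalty $\log2n$, the proof of Lemma~\ref{l2} applies with
$I^+$ replaced by an interval of length $4\eta$ around $\log 2n$. Under the
same assumptions, Lemma~\ref{l3} then bounds the probability of disagreement
by $O(p^2n^{-1/5})$.

Two questions remain open. Over all designs, uniform agreement holds when
$p=o\{(\log n)^{1/4}\}$ and fails when $p$ is of order $(\log n)^{1/3}$; we
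have not located the threshold between these orders. Also, Theorem~\ref{t1}
leaves the single value $p=\lfloor2n/3\rfloor+1$ undecided.

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Borell, C. (1975), `The Brunn--Minkowski inequality in Gauss space',
\textit{Inventiones Mathematicae} \textbf{30}, 207--216.
\item Casella, G., Gir\'on, F.~J., Mart\'inez, M.~L. and Moreno, E. (2009),
`Consistency of Bayesian procedures for variable selection', \textit{Annals of
Statistics} \textbf{37}, 1207--1228.
\item Fortuin, C.~M., Kasteleyn, P.~W. and Ginibre, J. (1971), `Correlation
inequalities on some partially ordered sets', \textit{Communications in
Mathematical Physics} \textbf{22}, 89--103.
\item Fouskakis, D., Innocent, J.~K. and Pericchi, L. (2020),
`Power-expected-posterior prior Bayes factor consistency for nested linear
models with increasing dimensions', \textit{Statistical Theory and Related
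Fields} \textbf{4}, 162--171.
\item Fouskakis, D. and Ntzoufras, I. (2016), `Limiting behavior of the
Jeffreys power-expected-posterior Bayes factor in Gaussian linear models',
\textit{Brazilian Journal of Probability and Statistics} \textbf{30},
299--320; arXiv:1307.2435.
\item Fouskakis, D. and Ntzoufras, I. (2017), `Information consistency of the
Jeffreys power-expected-posterior prior in Gaussian linear models',
\textit{Metron} \textbf{75}, 371--380.
\item Fouskakis, D. and Ntzoufras, I. (2022), `Power-expected-posterior priors
as mixtures of $g$-priors in normal linear models', \textit{Bayesian Analysis}
\textbf{17}, 1073--1099.
\item Fouskakis, D., Ntzoufras, I. and Draper, D. (2015),
`Power-expected-posterior priors for variable selection in Gaussian linear
models', \textit{Bayesian Analysis} \textbf{10}, 75--107.
\item Kass, R.~E. and Wasserman, L. (1995), `A reference Bayesian test for
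nested hypotheses and its relationship to the Schwarz criterion',
\textit{Journal of the American Statistical Association} \textbf{90},
928--934.
\item Leeb, H. and P\"otscher, B.~M. (2005), `Model selection and inference:
facts and fiction', \textit{Econometric Theory} \textbf{21}, 21--59.
\item Leung, G. and Barron, A.~R. (2006), `Information theory and mixing
least-squares regressions', \textit{IEEE Transactions on Information Theory}
\textbf{52}, 3396--3410.
\item Mikkelsen, F.~R. and Hansen, N.~R. (2018), `Degrees of freedom for
piecewise Lipschitz estimators', \textit{Annales de l'Institut Henri
Poincar\'e, Probabilit\'es et Statistiques} \textbf{54}, 819--841.
\item P\'erez, J.~M. and Berger, J.~O. (2002), `Expected-posterior prior
distributions for model selection', \textit{Biometrika} \textbf{89}, 491--511.
\item Rougier, J. and Priebe, C. (2019), `The exact form of the ``Ockham
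factor'' in model selection', arXiv:1906.11592.
\item Schwarz, G. (1978), `Estimating the dimension of a model',
\textit{Annals of Statistics} \textbf{6}, 461--464.
\item Stein, C.~M. (1981), `Estimation of the mean of a multivariate normal
distribution', \textit{Annals of Statistics} \textbf{9}, 1135--1151.
\item Tibshirani, R.~J. (2015), `Degrees of freedom and model search',
\textit{Statistica Sinica} \textbf{25}, 1265--1296.
\item Watson, G.~N. (1959), `A note on gamma functions', \textit{Edinburgh
Mathematical Notes} \textbf{42}, 7--9.
\end{list}

\end{document}
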